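# How Fast May an Iterative Pre-Conditioner Change? Exact Rates for the Accelerated Gradient-Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server and several agents can solve a least-squares problem by gradient descent, but progress is slow when the data are ill-conditioned. Chakrabarti, Gupta and Chopra proposed, in place of momentum, a pre-conditioner that is revised in every iteration. We ask how much of the benefit of momentum remains available while the pre-conditioner changes.

Let $\kappa$ bound the condition number after pre-conditioning, and let $\eta$ bound the relative change per iteration. When the bound is one-sided and is placed on the pre-conditioner's regularizer, we find the optimal convergence rate exactly, for all $\kappa$ and $\eta$, and give a method that attains it. In particular, the heavy-ball method keeps the full Chebyshev rate under every monotone sequence of pre-conditioners. Flexible conjugate gradients can be twice as slow on such sequences. When the bound, one-sided or two-sided, is placed on the pre-conditioner itself, the optimal rate is given asymptotically by the first zero of a Bessel function or of its derivative. Full acceleration survives precisely when $\eta\sqrt\kappa\to0$.

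## I. Introduction

Consider a server connected to $m$ agents, where agent $i$ holds a matrix $A^i$ and a vector $b^i$. Their task is to find

$$x^*=\arg\min_{x\in\mathbb R^n}\ \sum_{i=1}^m\tfrac12\|A^ix-b^i\|^2 .$$

Let $H=\sum_i(A^i)^TA^i$ and $\|v\|_H^2=v^THv$. In iteration $t$ the server sends out an estimate $x(t)$. By adding the agents' local gradients it obtains $g(t)=H(x(t)-x^*)$.

The iterative pre-conditioning method of Chakrabarti, Gupta and Chopra [1] is

$$K(t)=K(t-1)-\alpha\big[(H+\beta I)K(t-1)-I\big],\qquad x(t+1)=x(t)-\delta K(t)g(t).\tag{1}$$

Its pre-conditioner is in use long before it reaches its limit $(H+\beta I)^{-1}$, and it is overwritten in every iteration. The method is offered in [1] as an alternative to momentum. This raises a question: *if only the current pre-conditioner is available, how fast may it change before acceleration is lost?*

The restriction to the current pre-conditioner matters, since a server that may keep and reuse an old one is back in the classical setting. We allow any sequence $K(t)$ that satisfies the following assumption. No commutativity is required.

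**Assumption 1.** The matrix $H$ has full rank, and for some $\kappa>1$,

$$K(t)=(H+B(t))^{-1},\qquad B(t)=B(t)^T,\qquad 0\preceq B(t)\preceq(\kappa-1)H .$$

Equivalently, $K(t)$ is symmetric and the eigenvalues of $K(t)H$ lie in $[1/\kappa,1]$. We call $B(t)$ the *regularizer*, as it generalizes the term $\beta I$ of [1].

### A. Convergence Under a Changing Pre-Conditioner

Let $\eta\ge0$ and $q=e^{-\eta}$. A sequence $X(t)$ of positive semi-definite matrices may obey

- the *growth bound* $qX(t+1)\preceq X(t)$ for all $t$, or
- the *decay bound* $X(t+1)\succeq qX(t)$ for all $t$.

The drift is *one-sided* if one bound is imposed and *two-sided* if both are. We take $X=B$ (*regularizer drift*) or $X=K^{-1}$ (*pre-conditioner drift*). Each bound on $B$ implies the same bound on $K^{-1}$. A one-sided bound permits large jumps in the other direction, and for $\eta=0$ it says that $K(t)$ is monotone.

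To describe the available methods, put $V_0=\{0\}$ and

$$W_t=\operatorname{span}\{H(x-x^*):x\in x(0)+V_t\},\qquad V_{t+1}=V_t+K(t)W_t .$$

A *span method* has its estimate in $x(0)+V_T$ after $T$ iterations. This includes (1), momentum methods and flexible conjugate gradients. It also allows adaptive coefficients and any number of gradients per iteration. For a class of instances, of unrestricted dimension, define

$$E(T)=\sup\ \min_{x\in x(0)+V_T}\frac{\|x-x^*\|_H}{\|x(0)-x^*\|_H},\qquad \rho^*=\limsup_{T\to\infty}E(T)^{1/T}.$$

We call $\rho^*$ the *optimal rate* of the class.

### B. Earlier Work on Variable Pre-Conditioning

For constant $K$, the optimal rate is the Chebyshev rate $\rho_C=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, attained by the heavy-ball method [2], [3]. Knyazev and Lashuk [4] showed that unrestricted changes can slow flexible conjugate gradients to the gradient-descent rate $\rho_{GD}=(\kappa-1)/(\kappa+1)$. Golub and Ye [5] and Notay [6] treat pre-conditioners that stay close to a fixed matrix. Our conditions limit the speed of change instead. Conditions of this form, with summable changes, are used in variable-metric convergence theory [7].

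Averaging over a time-varying network is a special case: take $H=I$ on the complement of the constant vectors, and let $K(t)$ be the gossip matrix. Arbitrary changes prevent acceleration there as well [8]. For non-increasing gossip matrices, Metelev et al. [9] obtain the rate $(1-1/\sqrt\kappa)^{1/2}$ with Nesterov's method. Dvinskikh et al. [10] study acceleration under an additive bound on $\|K(t+1)-K(t)\|$, and under changes that are separated in time. Pasechnyuk-Vilensky and Takáč [11] study the first-order sensitivity of Chebyshev recurrences to perturbations of the Hessian. To our knowledge, the optimal rate under the drift bounds above has not been determined.

### C. Summary of Contributions

1. For one-sided regularizer drift, we find $\rho^*$ exactly and attain it with one gradient per iteration (Theorem 1). For monotone sequences in either direction, $\rho^*=\rho_C$. For large $\kappa$ this improves the exponent in [9] by a factor of four.
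2. For pre-conditioner drift, one-sided or two-sided, we find $\ln(1/\rho^*)$ up to a factor $1+o(1)$ (Theorem 2).
3. We show that flexible conjugate gradients is not optimal, even with full orthogonalization and increasing $K(t)$ (Theorem 3).

Several ideas in the proofs come from elsewhere. Multipliers for gains with bounded logarithmic variation go back to Freedman and Zames [12], and quadratic constraints of this kind were applied to optimization in [13]. Drori and Taylor [14] showed how to read a fixed-coefficient method off a convergence certificate. Our lower bound combines the tridiagonal chain of [3] with a moving bottleneck, in the spirit of [8].

## II. PROPOSED ALGORITHMS

We use the following notation.

- The *weight* of a drift condition is $w(x)=e^{-\eta x}\mathbf 1_{x\ge0}$ for the growth bound, its mirror image for the decay bound, and $e^{-\eta|x|}$ for two-sided drift.
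- For $0<\rho<1$, let $G_w(\rho)$ be the operator on $\ell^2(\mathbb Z)$ with entries
$$\sqrt{w(i)w(j)}\,\Big(\frac{1+\rho}{1-\rho}\,\rho^{|i-j|}-\mathbf 1_{i=j}\Big).$$
- Let $G(\rho)$ be this operator for the growth bound, indexed by $i,j\ge0$. The decay bound gives the same norm.

The first algorithm is built on the solution $\rho=\rho(\kappa,\eta)$ of

$$\|G(\rho)\|=\kappa-1.\tag{2}$$

For $\eta>0$, let $u$ be a unit eigenvector of $G(\rho)$ for the eigenvalue $\kappa-1$. Put $a_j=q^{j/2}u_j$ and $c_j=q^{-j/2}u_j$. For $k\ge1$, define

$$z_0=1,\qquad z_k=2\sum_ja_{j+k}c_j,\qquad f_0=\frac{\sum_ja_j^2}{\kappa-1},\qquad f_k=\frac{2\sum_ja_{j+k}a_j}{\kappa-1}.$$

For $\eta=0$, put $z_0=1$, $z_k=2$ for $k\ge1$, and $f=z/(\kappa-1)$. In both cases let $Z(\zeta)=\sum z_k\zeta^k$, $F(\zeta)=\sum f_k\zeta^k$, and

$$D(\zeta)=\sum_{k\ge0}d_k\zeta^k=(1+f_0)\frac{1-\zeta}{1+\zeta}-F(\zeta).\tag{3}$$

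These coefficients depend only on $\kappa$ and $\eta$.

> **Algorithm 1.** Choose $x(0)$. For $t=0,1,\dots$:
>
> 1. The server collects $g(t)$ and computes $y(t)=K(t)g(t)$.
> 2. It reports the estimate $\hat x(t)=x(t)-y(t)$.
> 3. It sends the agents the point
> $$x(t+1)=x(0)-\sum_{k=1}^{t+1}\rho^k\Big[z_k\,y(t+1-k)+d_k\big(\hat x(t+1-k)-x(0)\big)\Big].$$

The second algorithm has no parameters. It applies the current pre-conditioner to all past gradients.

> **Algorithm 2.** Choose $x(0)$ and put $U_0=\{0\}$. For $t=0,1,\dots$:
>
> 1. The server forms $U_{t+1}=U_t+\operatorname{span}\{K(t)g(s):s\le t\}$.
> 2. It takes $x(t+1)$ to be the minimizer of the cost over $x(0)+U_{t+1}$.

Both are span methods.

### A. Computational Complexity

In iteration $t$, Algorithm 1 needs one gradient, one product with $K(t)$, and $O(tn)$ further operations at the server. For $\eta=0$ the last term falls to $O(n)$, by (4) below. Algorithm 2 needs $t+1$ products with $K(t)$ and $t+1$ products with $H$. The agents can supply the latter in a single round, as they do for the $n$ columns of $K(t)$ in (1).

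### B. Convergence Analysis

All proofs are in the Appendix. The first lemma shows that Algorithm 1 is well defined.

**Lemma 1.** *Equation (2) has a unique solution $\rho\in(0,1)$. It satisfies $\rho_C\le\rho\le\rho_{GD}$ and $D(\rho)=0$. For $\eta>0$ the eigenvector $u$ exists. For $\eta=0$ we have $\rho=\rho_C$, and step 3 of Algorithm 1 is the heavy-ball update*

$$x(t+1)=x(t)-(1+\rho)^2K(t)g(t)+\rho^2\big(x(t)-x(t-1)\big),\qquad x(-1)=x(0).\tag{4}$$

The next lemma is the only place where the drift bound enters the analysis of Algorithm 1. We write $(z*y)_t=\sum_{k=0}^tz_ky_{t-k}$.

**Lemma 2.** *Let $B_0,\dots,B_T$ be symmetric, with $0\preceq B_t\preceq(\kappa-1)I$ and $qB_{t+1}\preceq B_t$. Let $p_t=B_ty_t$. Then*

$$\sum_{t=0}^T\big\langle p_t,\ (z*y-f*p)_t\big\rangle\ge0 .\tag{5}$$

*If also $\|(z*y+d*p)_t\|\le2R$ for all $t\le T$, then $\|p_t\|\le8(t+1)R$ for all $t\le T$.*

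This gives the convergence of Algorithm 1 in every dimension.

**Proposition 1.** *Suppose that Assumption 1 holds and that $B(t)$ obeys the growth bound. Then Algorithm 1 satisfies*

$$\|\hat x(t)-x^*\|_H\le8(t+1)\,\rho^t\,\|x(0)-x^*\|_H .$$

*Under the decay bound, the same holds with $32(t+1)^3$ in place of $8(t+1)$.*

The same operator also limits what any span method can do.

**Proposition 2.** *Let $w$ be the weight of a drift condition, and let $r\in(0,1)$ satisfy $\|G_w(r)\|\le\kappa-1$. For each $T\ge1$ there is an instance of dimension $T+1$, satisfying Assumption 1 and that condition on $B(t)$, such that*

$$\|x-x^*\|_H\ge r^T\|x(0)-x^*\|_H\quad\text{for all }x\in x(0)+V_T .$$

Since $\hat x(T-1)\in x(0)+V_T$, the two propositions together prove our first main result.

> **Theorem 1.** *Let $\kappa>1$ and $\eta\ge0$, and let $\rho$ solve (2). For either kind of one-sided regularizer drift,*
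> $$\rho^T\le E(T)\le32\,T^3\rho^{T-1}\qquad(T\ge1).$$
> *Hence $\rho^*=\rho$, and Algorithm 1 attains the optimal rate.*

As $\eta\to\infty$, only the entry $G_{00}=2\rho/(1-\rho)$ survives, and $\rho\to\rho_{GD}$. Equation (2) therefore connects the Chebyshev rate to the Knyazev–Lashuk rate.

We now turn to pre-conditioner drift, which can be checked without knowing $H$.

**Proposition 3.** *Suppose that Assumption 1 holds and that $K(t)^{-1}$ obeys a drift condition with weight $w$. For an integer $L\ge2$ and a non-zero $\phi\ge0$ in $\ell^2(\mathbb Z)$, put*

$$\mathcal R=\frac1{\sum_k\phi_k^2}\Big[\frac{4q^L}{\kappa}\sum_{k:\,L\nmid k}w(k)\phi_k\phi_{k+1}-\sum_k(\phi_{k+1}-\phi_k)^2\Big].$$

*If $\mathcal R>0$, the worst-case rate of Algorithm 2 is at most $e^{-\theta}$, where $2\sinh(\theta/2)=\sqrt{\mathcal R}$.*

Let $j_\nu$ and $j'_\nu$ be the first positive zeros of the Bessel function $J_\nu$ and of its derivative. We use these standard facts [15, Ch. 15]:

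- For $\nu>0$, both $j_{\nu-1}$ and $j'_\nu$ are smaller than $j_\nu$, and both increase continuously from $0$ to $\infty$ with $\nu$.
- As $\nu\to\infty$, both are asymptotic to $\nu$.
- As $\nu\to0$, we have $j_{\nu-1}^2\sim4\nu$ and $(j'_\nu)^2\sim2\nu$.

> **Theorem 2.** *For $\eta>0$ put $\xi=4/(\eta\sqrt\kappa)$, and define $\nu>0$ by*
> $$j_{\nu-1}=\xi\quad\text{(one-sided drift)},\qquad j'_\nu=\xi\quad\text{(two-sided drift)}.$$
> *Let $\kappa\to\infty$ and $\eta\to0$ in any manner. For pre-conditioner drift and for regularizer drift,*
> $$\ln\frac1{\rho^*}=(1+o(1))\,\frac{\nu}{\xi}\cdot\frac2{\sqrt\kappa}.$$
> *Algorithm 2 attains this value up to the factor $1+o(1)$.*

Since $\ln(1/\rho_C)\sim2/\sqrt\kappa$, the ratio $\nu/\xi<1$ is the fraction of the Chebyshev speed that survives. It tends to one exactly when $\eta\sqrt\kappa\to0$. When $\eta\sqrt\kappa\to\infty$, the speed $\ln(1/\rho^*)$ is asymptotic to $2/(\eta\kappa)$ for one-sided drift and to $4/(\eta\kappa)$ for two-sided drift. Throughout this range, the asymptotic number of iterations per digit of accuracy has order $\sqrt\kappa+\eta\kappa$.

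### C. Comparison with Flexible Conjugate Gradients

Flexible conjugate gradients with full orthogonalization (FCG) takes $x(t+1)$ to be the minimizer over $x(0)+\operatorname{span}\{K(s)g(s):s\le t\}$; see [4], [6]. For constant $K$ it is never worse than the heavy-ball method. This fails even when $K(t)$ only improves.

> **Theorem 3.** *Let $0<\sigma<1$ and $\kappa=\sigma^{-2}(1-\sigma)^{-2}+(1-\sigma)^{-1}$. For each $T$ there is an instance satisfying Assumption 1, with $K(0)\preceq K(1)\preceq\cdots$, on which FCG has*
> $$\|x(t)-x^*\|_H\ge\tfrac12\sigma^t\|x(0)-x^*\|_H\qquad(t\le T).$$

As $\sigma\to1$ we have $1-\sigma\sim1/\sqrt\kappa$. On the same instances, (4) converges at least at the rate $\rho_C$, and $1-\rho_C\sim2/\sqrt\kappa$.

## III. NUMERICAL ILLUSTRATION

The numbers below are evaluations of the formulas above, not simulations. Table I uses tabulated Bessel zeros.

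**Table I.** Fraction $\nu/\xi$ of the Chebyshev speed that survives.

| $\nu$ | One-sided $\eta\sqrt\kappa$ | Fraction | Two-sided $\eta\sqrt\kappa$ | Fraction |
|---|---|---|---|---|
| 10 | 0.30 | 0.75 | 0.34 | 0.85 |
| 5 | 0.53 | 0.66 | 0.62 | 0.78 |
| 2 | 1.04 | 0.52 | 1.31 | 0.65 |
| 1 | 1.66 | 0.42 | 2.17 | 0.54 |
| 1/2 | 2.55 | 0.32 | 3.43 | 0.43 |

*Example 1.* Let $\gamma$ and $\lambda$ be the smallest and largest eigenvalues of $H$. Run the first recursion in (1) with $K(-1)=0$ and $0<\alpha\le1/(\lambda+\beta)$. Then

$$K(t)=\big[I-(I-\alpha(H+\beta I))^{t+1}\big](H+\beta I)^{-1}$$

is non-decreasing. After multiplication by $1+\beta/\lambda$, it satisfies Assumption 1 for $t\ge t_0$ with

$$\kappa=\frac{\lambda(\gamma+\beta)}{\gamma(\lambda+\beta)}\cdot\frac1{1-(1-\alpha(\gamma+\beta))^{t_0+1}} .$$

So (4) can be started at any time $t_0$, and it converges at the Chebyshev rate for this $\kappa$ while the pre-conditioner keeps learning. The limiting rate $0.9583$ reported in [1] corresponds to $\kappa\approx47$, for which $\rho_C\approx0.745$.

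## IV. SUMMARY

Iterative pre-conditioning and momentum can be combined. Monotone change of the pre-conditioner costs nothing in the asymptotic rate. The cost of one-sided regularizer drift is given exactly by (2), and the cost of pre-conditioner drift is given asymptotically by a Bessel zero. The results concern symmetric pre-conditioners, and the lower bounds concern span methods. We do not know whether the two-sided rate in Theorem 2 can be attained with one gradient per iteration.

## APPENDIX

We write $X[v]=v^TXv$ and index coordinates from $0$. The substitution

$$x\mapsto H^{1/2}(x-x^*),\qquad K\mapsto H^{1/2}KH^{1/2},\qquad B\mapsto H^{-1/2}BH^{-1/2}$$

preserves the assumptions and both algorithms. In the proofs of Propositions 1 and 3 we therefore take $H=I$ and $x^*=0$.

### A. Proof of Lemma 1

The entries of $G(\rho)/\rho$ are non-negative and non-decreasing in $\rho$, so $\|G(\rho)\|$ is strictly increasing. It is continuous because the underlying Toeplitz sequence is continuous in $\ell^1$. The entry $G_{00}$ and the row sums give

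$$\frac{2\rho}{1-\rho}\le\|G(\rho)\|\le\Big(\frac{1+\rho}{1-\rho}\Big)^2-1.\tag{6}$$

For $\eta=0$ the operator is Toeplitz, and equality holds on the right. This proves existence, uniqueness, the bounds on $\rho$, and $\rho=\rho_C$ for $\eta=0$.

For $\eta>0$, the operator $G$ is symmetric and compact with non-negative entries, so its norm is an eigenvalue. The identity $u^TGu=\kappa-1$ reads

$$\frac{1+\rho}{1-\rho}F(\rho)-f_0=1,$$

which is $D(\rho)=0$.

For $\eta=0$ we have $Z=(1+\zeta)/(1-\zeta)$ and $D=(\kappa/Z-Z)/(\kappa-1)$. Hence

$$D=\frac{(1-\zeta/\rho)(1-\rho\zeta)}{1-\zeta^2},\qquad Z-D=\frac{(1+\rho)^2\,\zeta/\rho}{1-\zeta^2}.$$

In particular $D(\rho)=0$. Let $X(s)$ and $Y(s)$ be the generating series of $x(t)-x(0)$ and $y(t)$. Since $z_0=d_0=1$, step 3 says that $Z(\rho s)Y+D(\rho s)(X-Y)=0$. This is

$$(1-s)(1-\rho^2s)X=-(1+\rho)^2sY,$$

which is (4). ∎

### B. Proof of Lemma 2

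Put $y_t=p_t=0$ outside $[0,T]$. Put $B_t=B_0$ for $t<0$ and $B_t=B_T$ for $t>T$. The hypotheses then hold on all of $\mathbb Z$. For $\eta=0$, take $a_s=c_s=1$. In all cases $a_s=q^sc_s$.

Fix $\tau\in\mathbb Z$ and a vector $v$, and let $v_s=v-\sum_{j<s}c_jy_{\tau+j}$. The matrices $q^sB_{\tau+s}$ are positive semi-definite and non-increasing in $s$. Regrouping the finite sum below therefore gives

$$\sum_{s\ge0}q^s\big(B_{\tau+s}[v_s]-B_{\tau+s}[v_{s+1}]\big)\le B_\tau[v]\le(\kappa-1)\|v\|^2 .$$

Term $s$ on the left equals $a_s\langle p_{\tau+s},2v_s-c_sy_{\tau+s}\rangle$. The choice $v=(\kappa-1)^{-1}\sum_sa_sp_{\tau+s}$ yields

$$\frac1{\kappa-1}\Big\|\sum_sa_sp_{\tau+s}\Big\|^2\le\sum_sa_s\Big\langle p_{\tau+s},\ c_sy_{\tau+s}+2\sum_{j<s}c_jy_{\tau+j}\Big\rangle.\tag{7}$$

For $\eta=0$, inequality (7) with $\tau=0$ is (5). For $\eta>0$, sum (7) over $\tau\in\mathbb Z$. The sums converge absolutely, because $u\in\ell^2$ and only lags up to $T$ occur. The left side becomes $\sum_t\langle p_t,(f*p)_t\rangle$ and the right side becomes $\sum_t\langle p_t,(z*y)_t\rangle$. This proves (5).

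For the second claim, define $s_{-1}=0$ and $s_t=p_t-s_{t-1}$. By (3),

$$p_t=s_t+s_{t-1},\qquad((d+f)*p)_t=(1+f_0)(s_t-s_{t-1}).$$

Let $S_t=\max_{k\le t}\|s_k\|$. Applying (5) on $[0,t]$ gives

$$(1+f_0)\|s_t\|^2=\sum_{k\le t}\langle p_k,((d+f)*p)_k\rangle\le\sum_{k\le t}\langle p_k,(z*y+d*p)_k\rangle\le2R(2t+1)S_t .$$

The last bound is non-decreasing in $t$, so $S_t\le(4t+2)R$. Thus $\|p_t\|\le2S_t\le8(t+1)R$. ∎

### C. Proof of Proposition 1

With $H=I$ and $x^*=0$ we have $x(t)=(I+B(t))y(t)$, so $\hat x(t)=B(t)y(t)$. Put $y_t=\rho^{-t}y(t)$ and $p_t=\rho^{-t}\hat x(t)$. Step 3 and $D(\rho)=0$ give

$$(z*y+d*p)_t=h_t\,x(0),\qquad h_t=\sum_{k\le t}d_k\rho^{k-t}=-\sum_{k>t}d_k\rho^{k-t}.\tag{8}$$

For $k\ge1$ we have $d_k=2(1+f_0)(-1)^k-f_k$ and $|f_k|\le2f_0$. By (6), $f_0\le1/(\kappa-1)\le(1-\rho)/(2\rho)$. Therefore

$$|h_t|\le\frac{2\rho(1+f_0)}{1+\rho}+\frac{2\rho f_0}{1-\rho}\le2 .$$

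Under the growth bound, Lemma 2 with $R=\|x(0)\|$ proves the claim.

For the decay bound we reverse time. First, $\operatorname{Re}Z>0$ in the unit disc. This is clear for $\eta=0$, and for $\eta>0$ it follows from

$$Z(\zeta)=\frac1{2\pi}\int_0^{2\pi}\frac{1+\sqrt q\,\zeta e^{i\omega}}{1-\sqrt q\,\zeta e^{i\omega}}\ \Big|\sum_ju_je^{ij\omega}\Big|^2d\omega .$$

Carathéodory's lemma says that an analytic function on the disc with positive real part and value $1$ at the origin has Taylor coefficients of modulus at most $2$. It applies to $Z$ and to $1/Z$. So the coefficients $\tilde h_t$ of $(\sum h_k\zeta^k)/Z$ satisfy $|\tilde h_t|\le4(t+1)$.

Fix $T$. Let $\mathbf B=\operatorname{diag}(B(0),\dots,B(T))$, and let $\mathbf C$ be the block lower-triangular Toeplitz matrix of the scalar series $D/Z$. The matrix $I+\mathbf{CB}$ is invertible, as its diagonal blocks are $I+B(t)$. Dividing (8) by $Z$ gives

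$$p=\Phi\,\big(\tilde h_tx(0)\big)_{t\le T},\qquad\Phi=\mathbf B(I+\mathbf{CB})^{-1}=(I+\mathbf{BC})^{-1}\mathbf B .$$

Let $\Phi'$ be the same matrix for the sequence $B(T-t)$, which obeys the growth bound. Reversing the order of the blocks turns $\mathbf C^T$ into $\mathbf C$. Hence $(\Phi_{T,T-k})^T=\Phi'_{k,0}$.

For any $v$, the vectors $p'_k=\Phi'_{k,0}v$ solve the reversed system with $(z*y'+d*p')_k=z_kv$. Since $|z_k|\le2$, Lemma 2 gives $\|\Phi'_{k,0}\|\le8(k+1)$. Thus

$$\|p_T\|\le\sum_{k=0}^T32(k+1)(T-k+1)\|x(0)\|\le32(T+1)^3\|x(0)\|.\qquad∎$$

### D. Proof of Proposition 2

Let $C=[r^{|i-j|}]_{0\le i,j\le T}$ and $H=C^{-1}$. The matrix $H$ is tridiagonal, with off-diagonal entries $-r/(1-r^2)$. Take $x(0)=0$ and $x^*=Ce_0$. The data $A=H^{1/2}$ and $b=Ax^*$ may be split among the agents in any way. The gradient at $x$ is $Hx-e_0$. Define

$$\ell_s=\sqrt{\frac r{1-r^2}}\,(e_s+e_{s+1}),\qquad B(t)=\sum_{s=0}^{T-1}w(s-t)\,\ell_s\ell_s^T .$$

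Each coefficient $w(s-t)$ obeys the required drift condition in $t$, so $B(t)$ does too. Direct calculation gives

$$\ell_i^TC\ell_j=\frac{1+r}{1-r}\,r^{|i-j|}-\mathbf 1_{i=j}.$$

The non-zero eigenvalues of $H^{-1}B(t)$ are therefore eigenvalues of a principal submatrix of $G_w(r)$. So Assumption 1 holds.

Since $w(0)=1$, the entry $(t,t+1)$ of the tridiagonal matrix $H+B(t)$ vanishes for $t<T$. Hence $K(t)$ preserves $\operatorname{span}\{e_0,\dots,e_t\}$. By induction, $W_t$ and $V_{t+1}$ lie in this subspace. Every $x\in V_T$ thus has $x_T=0$, and by the Cauchy–Schwarz inequality,

$$r^T=|e_T^T(x-x^*)|\le\sqrt{C_{TT}}\,\|x-x^*\|_H=\|x-x^*\|_H .$$

Finally, $\|x(0)-x^*\|_H^2=C_{00}=1$. ∎

### E. Proof of Proposition 3

By continuity of $\mathcal R$, we may assume that $\phi_k=0$ for $|k|\ge M$, where $M$ is a multiple of $L$. Fix $T>4M$. We may also assume that $x(T)\ne0$.

*Step 1: reduction to a chain.* Here $g(t)=x(t)$, and $x(j)$ is orthogonal to $U_j$. Consequently

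$$\langle x(s),x(t)\rangle=\|x(t)\|^2\quad(s\le t),\qquad x(j)^TK(t)x(s)=0\quad(s\le t<j).\tag{9}$$

Let $\theta_s=\ln(\|x(s)\|/\|x(s+1)\|)$. Comparing $x(s+1)$ with $(I-K(s))x(s)$ shows that $\theta_s\ge1/\kappa$.

Let $X$ have the columns $x(t)/\|x(t)\|$ for $0\le t\le T$. By (9), $(X^TX)_{ij}=\exp(-\sum_{i\le s<j}\theta_s)$ for $i\le j$. This is the covariance matrix of a Gaussian Markov chain. Its inverse $Q$ satisfies

$$Q[v]=v_0^2+\sum_{s<T}\frac{(v_{s+1}-e^{-\theta_s}v_s)^2}{1-e^{-2\theta_s}}.$$

With $\omega_s=1/(2\sinh\theta_s)$, this rearranges to

$$Q[v]=\frac{v_0^2+v_T^2}2+\sum_{s<T}\Big[\omega_s(v_{s+1}-v_s)^2+\frac{v_s^2+v_{s+1}^2}2\tanh\frac{\theta_s}2\Big].\tag{10}$$

Put $N_t=(X^TK(t)X)^{-1}$. Then $Q\preceq N_t\preceq\kappa Q$, and $N_t$ inherits the drift bounds of $K(t)^{-1}$. By (9), $N_t$ is block diagonal with respect to the indices $\le t$ and the indices $>t$. So $N_t[v]$ is unchanged when either part of $v$ is negated.

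*Step 2: sign changes.* Assume the growth bound, and let $v$ be supported on indices greater than $t$, where $t+L\le T$. For $s=t+1,\dots,t+L$ in turn, use $N_{s-1}\succeq qN_s$ and then negate the entries with index at most $s$. Splitting $N_{t+L}$ into its two blocks gives

$$N_t[v]\ge q^L\big(N_{t+L}[\tilde v]+N_{t+L}[v_{>t+L}]\big).$$

Here $\tilde v$ is the restriction of $v$ to $\{t+1,\dots,t+L\}$ with alternating signs attached. Compare $Q[\tilde v]$ with the non-negative value of $Q$ on the restriction without those signs. This shows that

$$N_{t+L}[\tilde v]\ge Q[\tilde v]\ge4\sum_{s=t+1}^{t+L-1}\omega_sv_sv_{s+1}.$$

Repeat the argument on $v_{>t+L}$, and so on. The pair of indices $(t+k,t+k+1)$, for $k>0$ and $L\nmid k$, receives a factor of at least $q^{k+L}$. Under the decay bound, the mirror argument applies to vectors supported on indices at most $t$.

Now let $M\le t\le T-M$ and $v_{t+k}=\phi_k$. Both terms of $N_t[v]=N_t[v_{\le t}]+N_t[v_{>t}]$ are non-negative. For each of the three drift conditions we therefore obtain

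$$\kappa Q[v]\ge N_t[v]\ge4q^L\sum_{k:\,L\nmid k}w(k)\,\omega_{t+k}\,\phi_k\phi_{k+1}.\tag{11}$$

*Step 3: averaging.* Insert (10) into (11), noting that $v_0=v_T=0$. Divide by $\kappa\sum_k\phi_k^2$ and sum over $M\le t\le T-M$. For all but at most $4M$ indices $s$, the total coefficient of $\omega_s$ is $\mathcal R$. The remaining coefficients are bounded, and $\omega_s\le\kappa/2$. The coefficient of each $\tanh(\theta_s/2)$ is at most $1$. Hence

$$\sum_{s<T}\psi(\theta_s)\le C_0,\qquad\psi(x)=\frac{\mathcal R}{2\sinh x}-\tanh\frac x2,$$

where $C_0$ depends neither on $T$ nor on the instance.

The function $\psi$ is convex and strictly decreasing on $(0,\infty)$, and its zero is $\theta$. By Jensen's inequality, the mean $\bar\theta$ of the $\theta_s$ satisfies $\psi(\bar\theta)\le C_0/T$. So $\bar\theta\ge\theta-o(1)$ as $T\to\infty$, uniformly over instances. Since $\|x(T)\|=e^{-T\bar\theta}\|x(0)\|$, the claim follows. ∎

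### F. Proof of Theorem 2

Put $\mu=\eta\nu/2=(\nu/\xi)(2/\sqrt\kappa)$. We must show that $\ln(1/\rho^*)\sim\mu$. We treat the growth weight and the two-sided weight; the decay weight follows by reflection.

Define $\varphi(x)=J_\nu(\xi e^{-\eta x/2})$ for $x\ge0$. For $x<0$, put $\varphi(x)=J_\nu(\xi)e^{\mu x}$ in the one-sided case and $\varphi(x)=\varphi(-x)$ in the two-sided case. The function $\varphi$ is positive because $\xi<j_\nu$, and it decays exponentially. It is $C^1$ at $0$ by the definition of $\nu$; in the one-sided case this uses $\xi J_\nu'(\xi)+\nu J_\nu(\xi)=\xi J_{\nu-1}(\xi)$.

Bessel's equation gives $-\varphi''+\mu^2\varphi=(4/\kappa)w\varphi$. Equivalently,

$$\int e^{-\mu|x-y|}w(y)\varphi(y)\,dy=\frac{\kappa\mu}2\,\varphi(x).\tag{12}$$

Differentiating (12) shows that $|\varphi'|\le\mu\varphi$. Normalize so that $\int\varphi^2=1$. Then

$$\mu^2<\frac4\kappa\int w\varphi^2=\mu^2+\int\varphi'^2\le2\mu^2.\tag{13}$$

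In particular $\mu<2/\sqrt\kappa$, so $\nu<\xi$ and $\mu\to0$.

*No span method is faster.* Fix $\varepsilon>0$ and let $r=e^{-(1+\varepsilon)\mu}$. For integers $i,j$ and $y\in[j,j+1]$,

$$r^{|i-j|}w(j)\varphi(j)\le e^{\eta+2\mu}\,e^{-\mu|i-y|}w(y)\varphi(y).$$

Apply Schur's test, on the support of $w$, with the vector $\sqrt{w(i)}\,\varphi(i)$. By (12),

$$\|G_w(r)\|\le\frac{1+r}{1-r}\,e^{\eta+2\mu}\,\frac{\kappa\mu}2=(1+o(1))\frac\kappa{1+\varepsilon}.$$

This is eventually at most $\kappa-1$. Proposition 2 then gives $\ln(1/\rho^*)\le(1+\varepsilon)\mu$ for regularizer drift, and hence for the larger class of pre-conditioner drift.

*Algorithm 2 is this fast.* Fix $L\ge3$ and take $\phi_k=\varphi(k)$ in Proposition 3. Then $\sum\phi_k^2=1+o(1)$ and $\sum(\phi_{k+1}-\phi_k)^2\le\int\varphi'^2$.

Each interval $[jL,(j+1)L]$ in the support of $w$ has $L-1$ interior integers. On such an interval, $\ln w$ varies by at most $L\eta$ and $\ln\varphi$ by at most $L\mu$. Hence

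$$\sum_{k:\,L\nmid k}w(k)\phi_k\phi_{k+1}\ge\Big(1-\frac1L\Big)e^{-L(\eta+2\mu)}\int w\varphi^2 .$$

With (13), this gives $\mathcal R\ge(1-2/L-o(1))\mu^2$. So the rate of Algorithm 2 is at most $e^{-\theta}$ with $\theta\ge(\sqrt{1-2/L}-o(1))\mu$. This holds for pre-conditioner drift, and hence for regularizer drift.

Letting $\varepsilon\to0$ and $L\to\infty$ completes the proof. ∎

### G. Proof of Theorem 3

Choose $n>T$ with $\sigma^{2(n-T)}\le3/4$. Take $H=I$ and $x^*=0$. Let $S$ be the $n\times n$ lower shift matrix, and put

$$R=(I-\sigma S)^{-1},\qquad Y=\sigma^2(I-S^T)(I-\sigma S^T)^{-1},\qquad P=R-Y,\qquad\Gamma=\sigma^2I-Y^TY .$$

Denote the columns of $R$, $Y$ and $P$ by $r_t$, $y_t$ and $p_t$. The matrix $R$ is lower triangular with unit diagonal, and $Y$ is upper triangular with diagonal $\sigma^2$. Hence

$$\langle p_s,y_t\rangle=\Gamma_{st}\qquad(s\ge t).\tag{14}$$

The matrices $R$ and $Y$ are finite Toeplitz sections of the symbols $\hat R=1/(1-\sigma\zeta)$ and $\hat Y=\sigma^2(1-\bar\zeta)/(1-\sigma\bar\zeta)$ on $|\zeta|=1$. With $x=|1-\zeta|$ we have $|1-\sigma\zeta|^2=(1-\sigma)^2+\sigma x^2$. The Cauchy–Schwarz inequality and the definition of $\kappa$ give

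$$(1+\sigma^2x)^2\le(\kappa-1)\big[\sigma^2(1-\sigma)^2+\sigma^3(1-\sigma)x^2\big].$$

Dividing by $|1-\sigma\zeta|^2$ yields $|\hat R-\hat Y|^2\le(\kappa-1)(\sigma^2-|\hat Y|^2)$, and the right side is positive. Taking a finite section can only decrease $\|Pc\|$ and $\|Yc\|$. By Parseval's identity, it follows that $\Gamma\succ0$ and $P^TP\preceq(\kappa-1)\Gamma$.

For $t<n$, let $P_t$ consist of the columns of $P$ with index at least $t$, and let $\Gamma_t$ be the corresponding principal submatrix of $\Gamma$. Define $B(t)=P_t\Gamma_t^{-1}P_t^T$, and put $B(t)=0$ for $t\ge n$. Then

$$B(t)[v]=\max\big\{2\langle Pc,v\rangle-\Gamma[c]\ :\ c_s=0\text{ for }s<t\big\}.$$

So $B(t)$ is non-increasing and $0\preceq B(t)\preceq(\kappa-1)I$. By (14), $B(t)y_t=p_t$, which means that $K(t)r_t=y_t$.

Start FCG at $x(0)=r_0$. Since $y_0,\dots,y_t$ span the first $t+1$ coordinate directions, induction gives $x(t)=\sigma^tr_t$. For $t\le T$,

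$$\frac{\|x(t)\|^2}{\|x(0)\|^2}=\frac{\sigma^{2t}-\sigma^{2n}}{1-\sigma^{2n}}\ge\frac{\sigma^{2t}}4.\qquad∎$$
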